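# Simultaneous Conformalized Interval Arithmetic with Inflated Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for sums of labels are often used to choose one group among many, such as a route in a road network. Conformalized interval arithmetic only covers a group picked without looking at the intervals. This paper asks what its random half split can guarantee for all groups at once, under arbitrary overlap. We count the test indices that must be set aside before every remaining group is covered. When the largest calibration score over subsets of groups is multiplied by a factor $c>1$, this count has an exponential tail, uniformly over all labels and all families of groups. For integer $c$ we find the exact worst-case tail. Doubling leaves at most three exceptional indices with probability at least $15/16$, which no method with bounded intervals can improve. For $c=1+1/b$ we prove a sharp form of Talagrand's control by several points, and deduce that $(b+5/4)\log(2/\alpha)$ exceptions suffice with probability $1-\alpha$. In both cases the exponential rate is optimal among common-radius methods with the same median radius.

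## 1 Introduction

Conformal prediction (Vovk, Gammerman, and Shafer 2005) turns a black-box predictor into prediction sets with finite-sample coverage. Luo and Zhou (2025) extended it from single labels to sums of labels over groups. Their method, conformalized interval arithmetic (CIA), rests on *symmetric calibration*: a fair coin sends each index to the calibration set or the test set. The guarantee concerns one group that is exchangeable with the others, and it weakens as the groups overlap.

Route planning needs more. A network can have exponentially many routes, they overlap heavily, and the planner chooses among them after seeing the intervals. Luo and Zhou point out that such a choice breaks their guarantee. The usual remedy is simultaneous coverage, but here it cannot be guaranteed with probability above $1/2$, because a single enormous label is hidden half of the time. We therefore ask how few indices are responsible for all the failures. How many roads must be closed before every remaining route is covered?

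Our method takes the largest CIA score over all subsets of the groups and multiplies it by a constant $c$. For $c=1$, no fixed number of closed roads is enough. For every $c>1$, the number needed has an exponential tail that does not depend on the network. When $c$ is an integer, the reason is combinatorial: the bad splits form a multiply intersecting family. Factors close to one give the shortest intervals, and they require a new isoperimetric inequality.

Our contributions are as follows.

1. We determine the exact worst-case tail of the number of exceptions for every integer $c\ge2$ (Theorem 1).
2. We prove a covering inequality on the cube with the best possible base (Proposition 2), and use it to handle $c=1+1/b$ (Theorem 2).
3. We show that no common-radius method with the same median radius has a better exponential rate (Theorem 3).
4. We extend the method to exploit cancellation among residuals (Theorem 4), and we obtain nearly optimal coverage for randomized routes chosen after calibration (Corollary 1).

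## 2 Preliminary and Problem Setup

We first recall symmetric calibration. We then define the error criterion and examine a simple baseline.

### 2.1 Symmetric Calibration

Let $\mathcal I$ be the finite set of indices not used in training. Index $i$ has label $y_i$, prediction $\hat y_i$ and residual $r_i=y_i-\hat y_i$. Let $\mathcal S$ be a nonempty family of subsets of $\mathcal I$, called groups. All of these are fixed before the split and are otherwise arbitrary.

Each index is placed in $\mathcal I_{\rm cal}$ or $\mathcal I_{\rm test}$ independently with probability $1/2$, and only the calibration labels are revealed. Probabilities refer to this split and to any randomization used by the method. Write $S^{\rm cal}=S\cap\mathcal I_{\rm cal}$ and $S^{\rm test}=S\cap\mathcal I_{\rm test}$.

CIA predicts $\sum_{i\in S^{\rm test}}y_i$ by an interval centered at $\sum_{i\in S^{\rm test}}\hat y_i$. Its radius is a quantile of the scores $|\sum_{i\in S^{\rm cal}}r_i|$ of the other groups. Luo and Zhou's bound on its marginal coverage is $1-\alpha-\delta$, where $\delta$ is the largest fraction of other groups that meet one group.

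### 2.2 Problem Setup and a Naive Approach

Suppose a method reports an interval $\mathcal C(S)$ for each $S\in\mathcal S$. A group is *missed* if $S^{\rm test}\neq\emptyset$ and $\sum_{i\in S^{\rm test}}y_i\notin\mathcal C(S)$. The *defect* of the method is

$$D=\min\{|J|:\ J\subseteq\mathcal I_{\rm test},\ J\text{ meets every missed group}\}.$$

Simultaneous coverage means $D=0$. For disjoint groups, $D$ is the number of missed groups. In general, $D<t$ implies that among any $t$ disjoint groups, however chosen, at least one is not missed. The set $J$ is not observable, but Section 7 shows how to use a bound on its size.

Some defect is unavoidable.

**Proposition 1.** *Let $\mathcal S$ consist of $n$ singletons. For every deterministic method with bounded intervals, there are labels such that $\mathbb P(D\ge t)\ge2^{-t}$ for all $t\le n$. For a randomized method the same holds up to a factor arbitrarily close to one.*

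Plain interval arithmetic attains this tail. Give $S$ the radius $|S^{\rm test}|\max_{i\in\mathcal I_{\rm cal}}|r_i|$. Then $D\ge t$ requires the $t$ largest absolute residuals to be hidden, which has probability $2^{-t}$. However, this radius charges the worst observed residual to every hidden member of the group. We want a comparable tail with a radius on the scale of the group sums.

## 3 Inflated Calibration

For $T\subseteq\mathcal I$, maximize the CIA score over all subsets of groups that lie in $T$:

$$F(T)=\max_{S\in\mathcal S}\ \max_{U\subseteq S\cap T}\Big|\sum_{i\in U}r_i\Big|=\max_{S\in\mathcal S}\ \max\Big\{\sum_{i\in S\cap T}r_i^+,\ \sum_{i\in S\cap T}r_i^-\Big\}.\tag{1}$$

For the routes of an acyclic network, this takes two longest-path computations.

> **Algorithm 1: CIA with Inflated Calibration**
>
> **Input:** groups $\mathcal S$, predictions, calibration labels, a factor $c\ge1$.
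>
> 1. $Q\leftarrow F(\mathcal I_{\rm cal})$.
> 2. $\mathcal C(S)\leftarrow\big[\sum_{i\in S^{\rm test}}\hat y_i-cQ,\ \sum_{i\in S^{\rm test}}\hat y_i+cQ\big]$.
>
> **Output:** $\mathcal C(S)$ for every $S\in\mathcal S$.

An oracle who sees the test labels needs the common radius $R^*=F(\mathcal I_{\rm test})$ to cover every subset of every group. By symmetry, $Q$ has the same law as $R^*$. The radius of Algorithm 1 is therefore $c$ times the oracle radius in distribution.

Our upper bounds use one property of $F$. It is *fractionally subadditive*: $F\ge0$, $F(\emptyset)=0$, and

$$bF(T)\le F(Y_1)+\dots+F(Y_a)\quad\text{whenever each }i\in T\text{ lies in at least }b\text{ of the }Y_s.\tag{2}$$

In particular, $F$ is monotone and subadditive. For any such score, define

$$D_c=\min\{|J|:\ J\subseteq\mathcal I_{\rm test},\ F(\mathcal I_{\rm test}\setminus J)\le cF(\mathcal I_{\rm cal})\}.$$

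For the score (1), a minimizing $J$ satisfies $|\sum_{i\in S^{\rm test}\setminus J}r_i|\le cQ$ for every group, including those that meet $J$. Hence Algorithm 1 has $D\le D_c$.

Inflation is necessary. In the *complete example*, $\mathcal I=[n]$, every subset is a group, and every residual equals 1. These groups are the routes along a chain of $n$ pairs of parallel roads, when one road of each pair is used in training. Here

$$D=D_c=\big(|\mathcal I_{\rm test}|-\lfloor c|\mathcal I_{\rm cal}|\rfloor\big)^+.\tag{3}$$

For $c=1$ the radius is the largest CIA score, and $\mathbb P(D\ge t)\to1/2$ as $n\to\infty$ for every $t\ge1$.

Now consider $c=2$, and take three splits that each have $D_2\ge t$. Look at the one with the largest $Q$. Apart from the indices hidden in all three splits, its test set is covered by the other two calibration sets. By (2), removing the commonly hidden indices brings its test score down to at most $2Q$. So any three bad splits hide at least $t$ common indices, and extremal set theory limits how many such splits there can be.

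To state the result, for $c>1$ let $\theta_c$ be the unique root in $(0,1)$ of

$$\theta^{-1}+\theta^{c}=2,\qquad\text{and put }\tau_c=\theta_c^{\,c+1}=2\theta_c-1.\tag{4}$$

For example, $\theta_2=(\sqrt5-1)/2$.

**Theorem 1.** *Let $c\ge2$ and $t\ge1$ be integers. For every fractionally subadditive score,*

$$\mathbb P(D_c\ge t)\le m_c(t):=\max_{k\ge0}\ \mathbb P\big(\mathrm{Bin}(t+(c+1)k,\tfrac12)\le k\big)\le\theta_c^{\,t}.$$

*On a complete example of suitable size, Algorithm 1 has $\mathbb P(D\ge t)=m_c(t)$. Moreover, $m_c(t)=2^{-t}$ if and only if $t\le2^{c+1}-c-2$.*

Doubling thus meets the lower bound of Proposition 1 exactly for $t\le4$, and tripling meets it for $t\le11$.

## 4 Inflation Close to One

To approach the oracle radius, take $c=1+1/b$ for a positive integer $b$. By (2), we should now cover most of the test set $b$ times using $b+1$ sets of small score. This is no longer a condition on a common intersection, so the argument for Theorem 1 does not apply. We use the following inequality instead, where $\mu$ is the uniform measure on subsets of $[n]$.

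**Proposition 2.** *Let $c=1+1/b$, and let $\mathcal A_1,\dots,\mathcal A_{b+1}$ be nonempty families of subsets of $[n]$. Define*

$$d(Z)=\min_{Y_1\in\mathcal A_1,\dots,Y_{b+1}\in\mathcal A_{b+1}}\big|\{i\in Z:\ i\text{ lies in fewer than }b\text{ of the }Y_s\}\big|.$$

*If $Z$ has law $\mu$, then*

$$\mathbb E\,\tau_c^{-d(Z)}\le\prod_{s=1}^{b+1}\mu(\mathcal A_s)^{-1/b}.$$

*The base $1/\tau_c$ cannot be increased.*

The threshold $Q$ is random, whereas the families in Proposition 2 are fixed. We resolve this by cutting the bad splits at their median score. The calibration sets of the lower half serve as covers for the test sets of the upper half.

**Theorem 2.** *Let $c=1+1/b$. For every fractionally subadditive score and every integer $t\ge1$,*

$$\mathbb P(D_c\ge t)\le2\theta_c^{\,t}\le2\exp\Big(-\frac{t}{b+5/4}\Big).$$

One might hope to improve the rate by computing the radius differently. The next theorem rules this out. Let $\operatorname{med}(V)$ be the least $v$ with $\mathbb P(V\le v)\ge1/2$.

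**Theorem 3.** *Let $c>1$ be real. Consider any method, possibly randomized, that reports $\sum_{i\in S^{\rm test}}\hat y_i\pm R$ with a common radius $R$. Suppose that $\operatorname{med}(R)\le c\operatorname{med}(R^*)$ on every instance with $\mathcal S=2^{\mathcal I}$. Then for every integer $t\ge1$, some such instance has*

$$\mathbb P(D\ge t)\ge\theta_c^{\,t}\,e^{-C\sqrt t},$$

*where $C$ depends only on $c$.*

Algorithm 1 satisfies this hypothesis. So for $c\in\{\dots,\frac54,\frac43,\frac32,2,3,4,\dots\}$, the least number of exceptions that such a method can guarantee with probability $1-\alpha$ is

$$(1+o(1))\,\frac{\log(1/\alpha)}{\log(1/\theta_c)}\qquad(\alpha\to0),$$

and Algorithm 1 attains it.

**Remark.** Since $D_c$ is nonincreasing in $c$, Theorem 2 gives an exponential tail for every $c>1$. Since $b\log(1/\theta_{1+1/b})\to1$, the optimal rate at $c=1+\varepsilon$ is $(1+o(1))\varepsilon$ as $\varepsilon\to0$. We do not determine the exact rate between the listed values of $c$.

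The analogue of Proposition 2 with $a$ families and $c=a/b$ is in fact false for $c$ slightly below 2. Take $n=2$ and all families equal to $\{\emptyset,\{1\},\{2\}\}$. As $c\uparrow2$, the left side tends to $(5+\sqrt5)/4$, which exceeds the limit $16/9$ of the right side.

## 5 Extensions

This section adapts the method to exactly balanced splits, to groups of different scales, and to residuals that cancel.

### 5.1 Balanced Splits

Suppose $|\mathcal I|$ is even and the test set is a uniformly random half. By monotonicity of $F$, the event $\{D_c\ge t\}$ is increasing in the test set. Its probability given $|\mathcal I_{\rm test}|=k$ is therefore nondecreasing in $k$. Independent coins give $k\ge|\mathcal I|/2$ with probability at least $1/2$. Hence the upper bounds of Theorems 1 and 2 hold for balanced splits with an extra factor of 2.

### 5.2 Group Scales and Quantile Regression

Fix scales $\sigma_S>0$ and quantile predictions $\hat y_i^{\rm lo}\le\hat y_i^{\rm hi}$ (Romano, Patterson, and Candès 2019) before the split. The score

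$$F(T)=\max_{S\in\mathcal S}\frac1{\sigma_S}\max\Big\{\sum_{i\in S\cap T}(\hat y_i^{\rm lo}-y_i)^+,\ \sum_{i\in S\cap T}(y_i-\hat y_i^{\rm hi})^+\Big\}$$

is a maximum of nonnegative additive functions, so it satisfies (2). The same upper bounds therefore apply to the intervals

$$\Big[\sum_{i\in S^{\rm test}}\hat y_i^{\rm lo}-c\sigma_SQ,\ \sum_{i\in S^{\rm test}}\hat y_i^{\rm hi}+c\sigma_SQ\Big].$$

### 5.3 Cancellation of Residuals

The score (1) does not let positive and negative residuals cancel. This is wasteful when the groups are large and not too numerous. Random signs restore the cancellation.

For $\gamma\in(0,1)$, the expected shortfall of a random variable $V$ is the mean of its top $\gamma$ fraction:

$$\mathrm{ES}_\gamma(V)=\max\{\mathbb E[\phi V]:\ 0\le\phi\le1/\gamma,\ \mathbb E\phi=1\}.$$

With independent uniform signs $\xi_i$, let

$$G(T)=\mathrm{ES}_\gamma\Big(\max_{S\in\mathcal S}\Big|\sum_{i\in S\cap T}\xi_ir_i\Big|\Big).$$

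Let $\Delta_j(S)$ be the sum of the $j$ largest values of $|r_i|$ on $S^{\rm cal}$, or of all of them if there are fewer. Define

$$\mathcal C(S)=\sum_{i\in S^{\rm test}}\hat y_i+\sum_{i\in S^{\rm cal}}r_i\ \pm\ \big((c+1)G(\mathcal I_{\rm cal})+\Delta_j(S)\big).\tag{5}$$

**Theorem 4.** *Let $c$ be as in Theorem 1 or 2, and let $\pi_c(t)$ be the corresponding tail bound. There is a set $J$ with $|J|\le j$, not depending on the split, such that with probability at least $1-\gamma-\pi_c(j+1)$ the intervals (5) cover every group with $S^{\rm test}\cap J=\emptyset$. Moreover,*

$$G(\mathcal I_{\rm cal})\le\Big(2\log\frac{2|\mathcal S|}{\gamma}\ \max_{S\in\mathcal S}\sum_{i\in S^{\rm cal}}r_i^2\Big)^{1/2}.$$

## 6 Related Work

We now compare these results with earlier work. We are not aware of a previous simultaneous guarantee for CIA, or of a previous use of multiply intersecting families in predictive inference.

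**Multiple Test Points.** For disjoint groups, $\mathbb P(D\ge t)$ is the analogue of the generalized familywise error rate of Lehmann and Romano (2005). Gazin, Blanchard, and Roquain (2024) derive the joint law of conformal p-values. Lee, Tchetgen Tchetgen, and Dobriban (2024) predict monotone functions of the ordered test scores, including their mean. These methods work with ranks of individual scores and do not use which test points share a group.

**Intersecting Families.** The constant $\theta_c$ for integer $c$ comes from Frankl's random walk bound (see Frankl 1991). The range in which the answer is $2^{-t}$ was completed by Frankl (2019). The full extremal problem, known as the Erdős–Frankl conjecture, was settled in arXiv:2612.29659; see also the concurrent arXiv:2612.26851 and arXiv:2612.36093. Our part in Theorem 1 is the reduction to this problem and the realization of its extremal families by sums of residuals. Theorems 2 and 3 use none of these results.

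**Control by Several Points.** The induction behind Proposition 2 is due to Talagrand (1995), and Schechtman (2003) applied Talagrand's inequality to subadditive functions. Bangachev and Weinberg (2023) introduced the version in which each coordinate must be covered several times. With the exponents used here, these inequalities have base $c$ and hold on every product space. For covering on the uniform cube, we raise the base to its optimal value $1/\tau_c$. This is $2+\sqrt5$ at $c=2$ and $c^{2+o(1)}$ as $c\downarrow1$, so the number of exceptions is roughly halved.

**Resampling.** Thresholds based on random signs were studied in finite samples by Arlot, Blanchard, and Roquain (2010), under Gaussian or symmetry assumptions on the data. Theorem 4 borrows this device and allows arbitrary residuals, at the price of exceptions.

**Robust Route Planning.** Conformal robust optimization (Sun, Liu, and Li 2023; Patel, Rayan, and Tewari 2024) calibrates on many exchangeable copies of the whole cost vector. We observe half of a single copy. Our count of exceptions resembles the uncertainty budget of Bertsimas and Sim (2004), but its distribution is controlled by the split alone.

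## 7 Application and Numerical Values

This section applies the bounds to route selection and evaluates them at common confidence levels. All numbers are computed from the theorems, not from experiments.

### 7.1 Route Selection

After seeing the intervals, a planner chooses a distribution $\lambda$ on routes and draws a route $\hat S$ from it. Equivalently, the planner divides a fleet among routes. The choice of $\lambda$ may depend on the data in any way. For instance, it may minimize the average upper endpoint. We require only that no unobserved road carries more than a fraction $\rho$ of the traffic.

**Corollary 1.** *Suppose that $\lambda\{S:i\in S\}\le\rho$ for every $i\in\mathcal I_{\rm test}$. Then Algorithm 1 satisfies*

$$\mathbb P(\hat S\text{ is missed})\le\begin{cases}1.05\,\rho,&c=2,\\ (2b+5/2)\,\rho,&c=1+1/b.\end{cases}$$

*For $\rho=1/n$, no method with bounded intervals can guarantee less than $(1-2^{-n})\rho$.*

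### 7.2 Results

The table gives a number $j$ such that $\mathbb P(D>j)\le\alpha$ on every instance.

| Method | $\alpha=0.1$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| Any bounded intervals (lower bound) | 3 | 4 | 6 |
| $c=3$ (exact) | 3 | 4 | 6 |
| $c=2$ (exact) | 3 | 4 | 7 |
| $c=1.5$ (upper bound) | 9 | 11 | 17 |
| $c=1.1$ (upper bound) | 33 | 41 | 59 |
| $c=1$ (exact) | $\infty$ | $\infty$ | $\infty$ |

At the 90% and 95% levels, no widening beyond the factor 2 removes a single exception.

## 8 Conclusion

One random half split calibrates every group at once, outside a few exceptional indices, whatever the overlap. We found the exact worst-case tail for integer inflation and the optimal exponential rate for inflation $1+1/b$. The exact tail in the second case, and the exact rate for the remaining factors, are open.

## A Proof of Proposition 1

Let $\mathcal I=[n]$, and choose $y_1,\dots,y_n$ in order. Once $y_1,\dots,y_{k-1}$ are fixed, the interval for $\{k\}$ is determined on every split with $\mathcal I_{\rm cal}\subseteq[k-1]$. Choose $y_k$ outside these finitely many intervals. With probability $2^{-t}$, the last $t$ indices are all hidden, and then all $t$ of their groups are missed.

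For a randomized method, choose $y_k$ so that each of these random intervals contains it with probability at most $\eta/n$. A union bound gives $\mathbb P(D\ge t)\ge(1-\eta)2^{-t}$. ∎

## B Proof of Theorem 1

A family $\mathcal G\subseteq2^{[n]}$ is *$q$-wise $t$-intersecting* if any $q$ members, not necessarily distinct, share at least $t$ elements. For $q\ge3$ and $n\ge t$, we use two known facts about such a family.

- (arXiv:2612.29659) $\mathcal G$ is no larger than the largest of the families $\{Z\subseteq[n]:|[t+qk]\setminus Z|\le k\}$, for $0\le k\le(n-t)/q$. These families are themselves $q$-wise $t$-intersecting.
- (Frankl 2019) If $t\le2^q-q-1$, then $|\mathcal G|\le2^{n-t}$.

Let $\mathcal G$ be the family of test sets for which $D_c\ge t$. We may assume it is nonempty. Take $Z_0,\dots,Z_c\in\mathcal G$, put $X_s=\mathcal I\setminus Z_s$, and number them so that $F(X_0)$ is largest. Let $J=Z_0\cap\dots\cap Z_c$. Every element of $Z_0\setminus J$ lies in one of $X_1,\dots,X_c$, so (2) gives

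$$F(Z_0\setminus J)\le\sum_{s=1}^cF(X_s)\le cF(X_0).$$

Since $Z_0\in\mathcal G$, this forces $|J|\ge t$. Thus $\mathcal G$ is $(c+1)$-wise $t$-intersecting, and the first fact gives $\mu(\mathcal G)\le m_c(t)$. The maximum defining $m_c(t)$ is attained because its terms tend to zero.

Take the complete example with $n=t+(c+1)k$, and put $W=|\mathcal I_{\rm test}|-c|\mathcal I_{\rm cal}|$. By (3),

$$D\ge t\iff W\ge t\iff|\mathcal I_{\rm cal}|\le k.$$

A maximizing $k$ therefore gives equality. By (4), $\mathbb E\,\theta_c^{-W}=1$, so Markov's inequality gives $m_c(t)\le\theta_c^{\,t}$.

The term $k=0$ equals $2^{-t}$. By the second fact, it is the largest term when $t\le2^{c+1}-c-2$. Otherwise the term $k=1$, which equals $(t+c+2)2^{-t-c-1}$, is larger. ∎

## C Proof of Proposition 2

Write $\theta=\theta_c$ and $\tau=\tau_c$. Closing each $\mathcal A_s$ under subsets leaves $d$ unchanged and does not decrease its measure. So we assume that the families are closed under subsets. We use induction on $n$. For $n=0$, both sides equal 1.

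**Reduction to one coordinate.** Define families on $[n-1]$ by

$$\mathcal A_s^0=\{Y\in\mathcal A_s:n\notin Y\},\qquad\mathcal A_s^1=\{Y\setminus\{n\}:n\in Y\in\mathcal A_s\}\subseteq\mathcal A_s^0.$$

Let $\mu'$ be the uniform measure on subsets of $[n-1]$, and put $x_s=\mu'(\mathcal A_s^1)/\mu'(\mathcal A_s^0)\in[0,1]$. Then $\mu(\mathcal A_s)=\mu'(\mathcal A_s^0)(1+x_s)/2$. Number the families so that $x_1\ge\dots\ge x_{b+1}$, and set

$$g=(x_1\cdots x_b)^{1/b},\qquad h=\max\{g,\tau\},\qquad M=\prod_{s=1}^{b+1}\mu'(\mathcal A_s^0)^{-1/b}.$$

The induction hypothesis bounds the conditional expectation of $\tau^{-d(Z)}$ in three ways.

- Given $n\notin Z$, use the families $\mathcal A_s^0$. The bound is $M$.
- Given $n\in Z$, use the same families and count $n$ as uncovered. The bound is $M/\tau$.
- Given $n\in Z$, if $g>0$, use $\mathcal A_1^1,\dots,\mathcal A_b^1,\mathcal A_{b+1}^0$ and add $n$ to the first $b$ sets. Then $n$ is covered $b$ times, and the bound is $M/g$.

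Hence $\mathbb E\,\tau^{-d(Z)}\le M(1+1/h)/2$. It remains to prove

$$\Big(\frac{1+1/h}{2}\Big)^{b}\ \prod_{s=1}^{b+1}\frac{1+x_s}{2}\le1.\tag{6}$$

**Proof of (6).** If $g<\tau$, move the vector $x$ linearly toward $(1,\dots,1)$ until $g=\tau$. This preserves the order and the value of $h$, and does not decrease the left side. The same is true of raising $x_{b+1}$ to $x_b$. So we may assume $h=g\ge\tau$ and $x_{b+1}=x_b$.

Write $x_s=e^{-2u_s}$, $g=e^{-2w}$ and $\tau=e^{-2w_*}$. Then $0\le u_1\le\dots\le u_b$, their mean is $w$, and $w\le w_*$. With $\ell(u)=\log\cosh u$, we have

$$\log\frac{1+x_s}2=\ell(u_s)-u_s,\qquad\log\frac{1+1/g}2=\ell(w)+w.$$

So (6) is equivalent to

$$b\,\ell(w)+\sum_{s=1}^b\ell(u_s)+\ell(u_b)\le u_b.\tag{7}$$

When every $x_s$ equals $\tau$, the left side of (6) is $\theta^{-cb}\theta^{b+1}=1$ by (4). Equality then holds in (7), which gives

$$(2b+1)\,\ell(w_*)=w_*.\tag{8}$$

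Since $\ell$ is convex and $\ell(0)=0$, it follows that $(2b+1)\ell(w)\le w$.

If $w=0$, then (7) is trivial. Otherwise put $z=u_b/w$, so that $1\le z\le b$. Convexity gives

$$\sum_{s=1}^b\ell(u_s)\le\sum_{s=1}^b\frac{u_s}{u_b}\,\ell(u_b)=\frac bz\,\ell(u_b).$$

Concavity of $\tanh$ on $[0,\infty)$ gives

$$\ell(u_b)=z\int_0^w\tanh(zv)\,dv\le z^2\ell(w).$$

The left side of (7) is therefore at most $(b+bz+z^2)\ell(w)$. Since $(z-1)(z-b)\le0$,

$$(b+bz+z^2)\,\ell(w)\le(2b+1)\,z\,\ell(w)\le zw=u_b.$$

This proves (7) and completes the induction.

**Sharpness.** Suppose the proposition held with some $\tau'<\tau$. The argument of Appendix D would then give $\mathbb P(D_c\ge t)\le2(\tau')^{t/(c+1)}$ on all instances. For large $t$ this contradicts Theorem 3, whose proof does not use the proposition. ∎

## D Proof of Theorem 2

Let $\mathcal F$ be the family of calibration sets for which $D_c\ge t$, and assume $p=\mu(\mathcal F)>0$. Choose $v$ so that $F\le v$ on at least half of $\mathcal F$ and $F\ge v$ on at least half of $\mathcal F$. Apply Proposition 2 with every family equal to $\mathcal A=\{Y:F(Y)\le v\}$. Note that $\mu(\mathcal A)\ge p/2$.

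Take $X\in\mathcal F$ with $F(X)\ge v$, and let $Z=\mathcal I\setminus X$. After removing a set $J$ of $d(Z)$ elements, the rest of $Z$ is covered $b$ times by $b+1$ members of $\mathcal A$. By (2),

$$F(Z\setminus J)\le cv\le cF(X).$$

Hence $d(Z)\ge t$. Such sets $Z$ have measure at least $p/2$, so

$$\frac p2\,\tau_c^{-t}\le\mathbb E\,\tau_c^{-d(Z)}\le\Big(\frac p2\Big)^{-c}.$$

This gives $p\le2\tau_c^{t/(c+1)}=2\theta_c^{\,t}$.

Finally, (8) and $\ell(u)\le u^2/2$ give $w_*\ge2/(2b+1)$. Therefore

$$\log\frac1{\theta_c}=\frac{2bw_*}{2b+1}\ge\frac{4b}{(2b+1)^2}\ge\frac1{b+5/4}.$$

As $b\to\infty$, (8) forces $w_*\to0$ and then $bw_*\to1$. This gives the limit used in the Remark. ∎

## E Proof of Theorem 3

Write $\theta=\theta_c$ and $\tau=\tau_c$. The function $x^{-1}+x^c$ is strictly convex and equals 2 at both $\theta$ and 1. Its derivative at $\theta$ is therefore negative, which means $1/\tau>c$. Put

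$$k_0=\Big\lceil\frac{t}{1/\tau-c}\Big\rceil,\qquad h=\lceil ck_0\rceil+t.$$

Let $\mathcal I=[N]$, $\mathcal S=2^{\mathcal I}$ and $\hat y_i=0$. Under $\mathbb P_n$, the labels equal 1 on a uniformly random set of size $n$ and 0 elsewhere. Let $K\sim\mathrm{Bin}(n,1/2)$ be the number of observed ones, so that $R^*=n-K$.

Given $K=k$, the method sees $k$ ones and $\mathrm{Bin}(N-n,1/2)$ zeros, in uniformly random positions. For fixed $n$ and $n'$, the total variation distance between $\mathrm{Bin}(N-n,1/2)$ and $\mathrm{Bin}(N-n',1/2)$ tends to zero as $N\to\infty$. Fix $N$ so that this distance is at most $1/8$ for all $n,n'\le2k_0+h$.

When there are $2k_0$ ones, $\operatorname{med}(R^*)=k_0$. The hypothesis gives $\mathbb P_{2k_0}(R\le ck_0)\ge1/2$. Chebyshev's inequality gives $\mathbb P_{2k_0}(|K-k_0|>\sqrt{2k_0})\le1/4$. So some $k\in\{0,\dots,2k_0\}$ satisfies

$$|k-k_0|\le\sqrt{2k_0},\qquad\mathbb P_{2k_0}(R\le ck_0\mid K=k)\ge\tfrac14.$$

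Now take $n=k+h$. By the choice of $N$, we have $\mathbb P_n(R\le ck_0\mid K=k)\ge1/8$. When $K=k$ and $R\le ck_0$, there are $h$ hidden ones. Removing any $t-1$ indices leaves more than $R$ of them, and these form a missed group. Hence

$$\mathbb P_n(D\ge t)\ge\frac18\binom nk2^{-n},$$

and the same bound holds for at least one fixed labeling.

To estimate the right side, put $p=\theta^c/2$. By (4), $1-p=1/(2\theta)$, so

$$\binom nk2^{-n}=\theta^{\,h-ck}\binom nkp^k(1-p)^h.$$

With constants depending only on $c$, we have $n=\Theta(t)$, $h-ck=t+O(\sqrt t)$ and $h=k_0/\tau+O(1)$. Since $(1-p)/p=1/\tau$, it follows that

$$k-np=p\,(k/\tau-h)=O(\sqrt n).$$

By the local limit theorem for the binomial distribution, $\binom nkp^k(1-p)^h$ is at least a positive constant times $t^{-1/2}$. This proves the claim. ∎

## F Proof of Theorem 4

The map $x\mapsto\mathrm{ES}_\gamma(\max_S|\sum_{i\in S}x_i\xi_ir_i|)$ is a seminorm on $\mathbb R^{\mathcal I}$. It is unchanged by flipping the sign of a coordinate, so it is nondecreasing in each $|x_i|$. Applying it to $b\mathbf 1_T\le\sum_s\mathbf 1_{Y_s}$ shows that $G$ satisfies (2).

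Let $J$ minimize $G(\mathcal I\setminus J)$ over all sets of size at most $j$. This choice does not involve the split. Apply Theorem 1 or 2 to $G$. With probability at least $1-\pi_c(j+1)$, some $J'\subseteq\mathcal I_{\rm test}$ of size at most $j$ has $G(\mathcal I_{\rm test}\setminus J')\le cG(\mathcal I_{\rm cal})$. Subadditivity then gives

$$G(\mathcal I\setminus J)\le G(\mathcal I\setminus J')\le(c+1)G(\mathcal I_{\rm cal}).\tag{9}$$

Any $V$ satisfies $\mathbb P(V>\mathrm{ES}_\gamma(V))\le\gamma$. Otherwise the normalized indicator of this event would be an admissible $\phi$ with $\mathbb E[\phi V]>\mathrm{ES}_\gamma(V)$. Put $\epsilon_i=1$ on $\mathcal I_{\rm test}$ and $\epsilon_i=-1$ on $\mathcal I_{\rm cal}$. These are independent uniform signs, so with probability at least $1-\gamma$,

$$\max_{S\in\mathcal S}\Big|\sum_{i\in S\setminus J}\epsilon_ir_i\Big|\le G(\mathcal I\setminus J).\tag{10}$$

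If $S^{\rm test}\cap J=\emptyset$, then

$$\sum_{i\in S^{\rm test}}r_i-\sum_{i\in S^{\rm cal}}r_i=\sum_{i\in S\setminus J}\epsilon_ir_i-\sum_{i\in S^{\rm cal}\cap J}r_i.$$

The last sum is at most $\Delta_j(S)$ in absolute value. So (9) and (10) imply that all such groups are covered.

For the width, let $V=\max_S|\sum_{i\in S^{\rm cal}}\xi_ir_i|$ and $\sigma^2=\max_S\sum_{i\in S^{\rm cal}}r_i^2$. For admissible $\phi$ and $u>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give

$$e^{u\mathbb E[\phi V]}\le\mathbb E[\phi e^{uV}]\le\frac{2|\mathcal S|}{\gamma}\,e^{u^2\sigma^2/2},$$

where the expectations are over $\xi$. Optimizing over $u$ gives the stated bound. ∎

## G Proof of Corollary 1

Every missed route meets one set of $D$ test indices, and each of these indices lies on routes of total $\lambda$-mass at most $\rho$. Hence

$$\mathbb P(\hat S\text{ is missed})\le\rho\,\mathbb ED\le\rho\sum_{t\ge1}\mathbb P(D_c\ge t).$$

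For $c=1+1/b$, Theorem 2 bounds the sum by $2/(e^{1/(b+5/4)}-1)\le2b+5/2$.

For $c=2$, let $n=t+3k$. The difference between terms $k+1$ and $k$ in the definition of $m_2(t)$ is

$$2^{-n-3}\Big[\binom n{k+1}-4\binom nk-\binom n{k-1}\Big],$$

which is nonpositive once $k\ge(t-4)/2$. Evaluating the remaining terms gives

$$m_2(5)=\tfrac9{256},\qquad m_2(6)=\tfrac{10}{512},\qquad m_2(7)=\tfrac{92}{8192},\qquad m_2(8)=\tfrac{106}{16384}.$$

These four values sum to less than $0.073$. The values for $t\le4$ sum to $15/16$. Those for $t\ge9$ sum to at most $\theta_2^9/(1-\theta_2)<0.035$. The total is less than $1.05$.

For the lower bound, take the instance of Proposition 1 with $\lambda$ uniform on the $n$ singletons. The miss probability is $\mathbb ED/n\ge(1-2^{-n})\rho$, up to an arbitrarily small loss for randomized methods. ∎
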